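\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}

\title{\LARGE \bf A Sharp Factor of Two for the Dubins Interval Bound with Polynomially Many Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The interval bound for the Dubins traveling salesman problem divides the headings at each target into intervals and lets the vehicle change its heading for free inside one of them. We prove that for any $n$ targets in the plane, however closely spaced, $O(n^2/\varepsilon+1/\varepsilon^3)$ suitably placed intervals per target bring this bound within a factor $2+\varepsilon$ of the optimum. The factor two is sharp: on some instances, a factor $2-\varepsilon$ needs $2^{\Omega(\varepsilon n)}$ intervals at some target, wherever they are placed. With $o(n)$ intervals per target, no constant factor can be guaranteed. We also show that, for any fixed targets, polynomially many intervals give a factor $1+\varepsilon$ for most turning radii in a range $[\rho_0,2\rho_0]$.
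\end{abstract}

\section{Introduction}

The Dubins Traveling Salesman Problem (DTSP) is a basic routing model for fixed-wing unmanned vehicles \cite{savla,rathinam,leny}. It asks for a shortest closed path through $n$ targets in the plane, in any order, whose radius of curvature is never less than $\rho$. Judging a feasible tour requires a lower bound, and the length of the Euclidean tour is a poor one when the targets are close together. Manyam and Rathinam \cite{bound} therefore proposed the \emph{interval bound}. The headings at each target are divided into intervals, and the arrival and departure angles at a target are only required to share an interval. The cost of each leg is then the value of a Dubins interval problem, which is solved in \cite{bound} by calculus and by Manyam, Rathinam, Casbeer and Garcia \cite{interval} with the minimum principle. The method has since been applied to fixed visiting orders \cite{sequence}, refined adaptively \cite{faigl} and extended to target regions \cite{vana}.

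The evidence that the interval bound is tight is numerical. For instance, \cite{bound} reports an average gap of 5.2\% on random instances with 20 targets and 32 intervals. The guarantees for the DTSP in \cite{rathinam,leny} rest on Euclidean distances and depend on the smallest distance between two targets. We know of no earlier constant-factor guarantee for the interval bound that is independent of the spacing. The difficulty is that the Dubins distance is discontinuous. An arbitrarily small change of heading can force a full loop, so a relaxed solution cannot be repaired cheaply one leg at a time.

This article determines the worst case of the bound. With about $n^2$ intervals per target, the optimum is at most $2+\varepsilon$ times the bound on every instance, and no subexponential number of intervals achieves a constant below two. The key step is a splicing lemma: if two paths advance in a common direction through the same three points, then the vehicle can start as the first one does and finish as the second one does. A relaxed tour can therefore be repaired at almost no cost if every second target is skipped, and two laps visit all the targets. After proving the main result, we show that the factor $1+\varepsilon$ is attained for most turning radii.

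Some familiar ideas are used along the way. Inserting a straight segment at a chosen heading is a standard device; see \cite{kim}. Exponentially many nearby paths are used to encode binary choices in the hardness proof of Reif and Wang \cite{reif}, and our counting of intervals is a fooling set argument \cite{kn}. The discretization of headings for paths that have some slack goes back to Jacobs and Canny \cite{jacobs}.

\section{Notations}

Angles are taken modulo $2\pi$. An \emph{interval} is a closed arc of angles, possibly a single angle, and $I^\tau$ is the set of angles within $\tau$ of $I$. A \emph{path} is a plane curve whose heading is a $(1/\rho)$-Lipschitz function of arc length. Dubins \cite{dubins} proved that two points with given headings are joined by a shortest path, and that it consists of at most three circular or straight segments. Left and right arcs of radius $\rho$ and angle $\psi$ are written $L_\psi$ and $R_\psi$. The coordinates of a point $p$ are $(x_p,y_p)$. The value of the Dubins interval problem, $d_{pq}(I,J)$, is the least length of a path that leaves $p$ with a heading in $I$ and reaches $q$ with a heading in $J$.

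There are $n\ge3$ distinct targets. A \emph{tour} is a closed path, with equal first and last headings, that visits each target at least once. The least length of a tour is $\OPT$. A \emph{division} assigns to each target a finite nonempty set of angles called \emph{cuts}. The arcs between consecutive cuts are the intervals of that target, so $k$ cuts give $k$ intervals. A \emph{relaxed tour} consists of a cyclic order $p_0,\dots,p_{n-1}$ of the targets, one interval $I_j$ of each $p_j$, and paths, called \emph{legs}, that leave $p_j$ in $I_j$ and reach $p_{j+1}$ in $I_{j+1}$. The interval bound of \cite{bound} is the least length of a relaxed tour,
\[
\LB=\min\sum_{j=0}^{n-1} d_{p_jp_{j+1}}(I_j,I_{j+1})\le\OPT .
\]
Its worst-case gap is
\[
G(n,k)=\sup_{\text{targets}}\ \inf_{\text{divisions}}\ \frac{\OPT}{\LB},
\]
where the supremum is over all sets of $n$ targets and the infimum is over all divisions with at most $k$ intervals per target. The gap does not depend on $\rho$, and we take $\rho=1$ except in Section \ref{sec:typical}.

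\section{Main Result}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that the following hold for all $n\ge3$, $k\ge1$ and $0<\varepsilon\le1$.
\begin{enumerate}[{Case} 1:]
\item If $k\ge C(n^2/\varepsilon+1/\varepsilon^3)$, then $G(n,k)\le2+\varepsilon$. In fact, any $n$ targets have a division with at most $k$ intervals per target for which every relaxed tour can be converted into a tour at most $2+\varepsilon$ times as long.
\item $G(n,k)\ge 2-C\log(2k)/n$.
\item $G(n,k)\ge c\,(n/k)^{1/3}$.
\end{enumerate}
In particular, $G(n,k)\to2$ whenever $n\to\infty$, $k/n^2\to\infty$ and $(\log k)/n\to0$.
\end{theorem}

\textbf{Remark:} Cases 2 and 3 allow the division to depend on the instance in any way, so they apply to every adaptive refinement rule. In Case 1 it has to depend on the instance. For a division fixed before the targets are placed, such as any number of equal intervals, the ratio $\OPT/\LB$ can reach $n/16$; this is shown at the end of Section \ref{sec:proof}. The theorem concerns the quality of the bound and makes no claim about the time needed to compute it.

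\section{Paths as graphs}

Consider a path whose heading $\theta$ stays in $(-\pi/2,\pi/2)$. It is the graph of a function of $x$, and we call it a \emph{graph path}. Its \emph{profile} is $u=\sin\theta$, viewed as a function of $x$. If $s$ is arc length, then $dx/ds=\cos\theta$, and so
\[
\frac{du}{dx}=\frac{d\theta}{ds},\qquad \frac{dy}{dx}=\varphi(u):=\frac{u}{\sqrt{1-u^2}} .
\]
The function $\varphi$ is odd and strictly increasing. These identities give the first of the three facts that we need. The second is the Arzel\`a--Ascoli theorem applied to the headings, and the third is due to Kim and Cheong \cite{kim}.

\begin{fact}\label{fact:graph}
The profiles of graph paths over $[x_0,x_1]$ are exactly the $1$-Lipschitz functions $u:[x_0,x_1]\to(-1,1)$. The rise of the path is $Y(u)=\int\varphi(u)\,dx$, and its length is
\[
\int\sqrt{1+\varphi(u)^2}\,dx=\int(1-u^2)^{-1/2}dx .
\]
Pointwise maxima, pointwise minima and convex combinations of profiles are profiles.
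\end{fact}

\begin{fact}\label{fact:compact}
A sequence of paths from $p$ to $q$ with bounded lengths has a subsequence whose lengths and end headings converge to those of a path from $p$ to $q$. If all headings of the paths lie in a fixed interval, so do those of the limit.
\end{fact}

\begin{fact}\label{fact:kim}
For all points $p,q$ and all headings $\alpha,\beta$, we have $d_{pq}(\alpha,\beta)\le|p-q|+7\pi\rho/3$.
\end{fact}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Case 1}

Put $\zeta=\varepsilon/36$ and $\eta=\zeta^3$. Let $\mathcal D$ be a set of $\lceil2\pi/\zeta\rceil$ equally spaced directions. For $\omega\in\mathcal D$, an \emph{$\omega$-path} is a path whose headings all lie in
\[
\Theta_\omega=[\omega-\pi/2+\zeta,\ \omega+\pi/2-\zeta].
\]
When a single $\omega$ is under discussion, we rotate the plane so that $\omega=0$. The $\omega$-paths are then the graph paths with $|u|\le\cos\zeta$. The first lemma will tell us where to place the cuts.

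\begin{lemma}\label{lem:interval}
Let $p\ne q$ and let $J\subseteq\Theta_\omega$ be an interval. The departure angles of the $\omega$-paths from $p$ to $q$ that arrive in $J$ form an interval or the empty set.
\end{lemma}

\begin{proof}
We may assume that $h=x_q-x_p>0$. Write $\sin J=[j_1,j_2]$. For $|v|\le\cos\zeta$, consider the profiles with $|u|\le\cos\zeta$, $u(x_p)=v$ and $u(x_q)\in[j_1,j_2]$. They form a convex set, which is nonempty exactly when $j_1-h\le v\le j_2+h$. Its largest and smallest members are then
\begin{align*}
u_v^+(x)&=\min\{\cos\zeta,\ v+x-x_p,\ j_2+x_q-x\},\\
u_v^-(x)&=\max\{-\cos\zeta,\ v-x+x_p,\ j_1-x_q+x\}.
\end{align*}
By the intermediate value theorem, one of these profiles leads to $q$ exactly when $Y(u_v^-)\le y_q-y_p\le Y(u_v^+)$. Both $Y(u_v^-)$ and $Y(u_v^+)$ are continuous and nondecreasing in $v$, which proves the lemma.
\end{proof}

The next lemma is the splicing step. The path it produces need not visit the middle point.

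\begin{lemma}\label{lem:splice}
Let $a,b,c$ be distinct points, and let two $\omega$-paths go from $a$ through $b$ to $c$. Then some $\omega$-path from $a$ to $c$ has the departure angle of the first and the arrival angle of the second.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the two profiles. They have the same rise over $[x_a,x_b]$, so they agree at some $x'\in[x_a,x_b]$. Likewise they agree at some $x''\in[x_b,x_c]$. Let $u^+$ equal $f$ on $[x_a,x']$, $\max(f,g)$ on $[x',x'']$, and $g$ on $[x'',x_c]$. Define $u^-$ in the same way with $\min(f,g)$. Both are profiles of $\omega$-paths with the required end values.

We have $u^-\le f\le u^+$ on $[x_a,x_b]$ and $u^-\le g\le u^+$ on $[x_b,x_c]$. Hence
\[
Y(u^-)\le(y_b-y_a)+(y_c-y_b)\le Y(u^+),
\]
and a convex combination of $u^-$ and $u^+$ has rise $y_c-y_a$.
\end{proof}

We now bound the cost of repairing two consecutive legs.

\begin{lemma}\label{lem:repair}
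Take a path from $a$ to $b$ and a path from $b$ to $c$, of total length $\ell$, whose headings at $b$ differ by at most $\eta$. Let $\alpha$ be within $\eta$ of the departure angle at $a$, and let $\gamma$ be within $\eta$ of the arrival angle at $c$. Suppose that either
\begin{enumerate}[(i)]
\item there is no $\omega\in\mathcal D$ for which both are $\omega$-paths, or
\item both are $\omega$-paths, and some $\omega$-path leaves $a$ with heading $\alpha$ and reaches $c$ with heading $\gamma$.
\end{enumerate}
Then $d_{ac}(\alpha,\gamma)\le(1+18\zeta)\ell$.
\end{lemma}

\begin{proof}
(i) View the heading along the two paths as a real function with one jump of size at most $\eta$. Its maximum and minimum differ by more than $\pi-3\zeta$, since otherwise both would be $\omega$-paths for the $\omega\in\mathcal D$ nearest to the middle of this range. In particular, $\ell\ge\pi-3\zeta-\eta>3$. Rotate the plane so that the middle of the range is $0$.

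We insert pieces into the curve, each time translating the part that follows. First insert arcs of length at most $\eta$ at $a$, $b$ and $c$, so as to obtain a path from $a$ with first heading $\alpha$ and last heading $\gamma$. This moves the end point by at most $3\eta$.

Next insert $L_{3\zeta}R_{3\zeta}$ at a point with heading $\pi/2-2\zeta$, and $R_{3\zeta}L_{3\zeta}$ at a point with heading $-\pi/2+2\zeta$. The vertical displacements cancel, and the horizontal ones add up to $4(\cos\zeta-\cos2\zeta)\in[0,6\zeta^2]$. The vector $(e_x,e_y)$ from the new end point to $c$ thus has norm at most $6\zeta^2+3\eta\le7\zeta^2$.

The path now has points with headings $\pi/2+\zeta$, $-\pi/2-\zeta$ and $0$. At these points insert straight segments of lengths
\[
4\zeta+\frac{e_y}{2\cos\zeta},\qquad 4\zeta-\frac{e_y}{2\cos\zeta},\qquad e_x+8\zeta\sin\zeta ,
\]
respectively. These lengths are nonnegative and the total displacement is $(e_x,e_y)$, so the path ends at $c$. The length added in all is at most $3\eta+20\zeta+15\zeta^2\le21\zeta\le7\zeta\ell$.

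(ii) Let $u_0$ be the combined profile of the two paths, so that $|u_0(x)-u_0(x')|\le|x-x'|+\eta$. The function
\[
u_1(x)=\inf_{x'}\,\bigl(u_0(x')+|x-x'|\bigr)
\]
is $1$-Lipschitz, with $|u_1|\le\cos\zeta$ and $|u_1-u_0|\le\eta$. Let $w$ be the profile of the $\omega$-path given in (ii), and let $u_2$ be the pointwise median of $u_1-2\eta$, $w$ and $u_1+2\eta$. Then $u_2$ is $1$-Lipschitz and lies between $u_1$ and $w$. It equals $w$ at both ends, and $|u_2-u_0|\le3\eta$.

Since $1-u_0^2\ge\sin^2\zeta\ge12\eta$, any $t$ between $u_0(x)$ and $u_2(x)$ satisfies $1-t^2\ge(1-u_0(x)^2)/2$. As $\varphi'(t)=(1-t^2)^{-3/2}$, Fact \ref{fact:graph} gives
\[
E:=\int|\varphi(u_2)-\varphi(u_0)|\,dx\le\frac{3\eta\cdot2^{3/2}}{\sin^2\zeta}\,\ell\le9\zeta\ell .
\]

It remains to correct the rise. Note that $Y(w)=Y(u_0)=y_c-y_a$. If $Y(u_2)\le Y(w)$, then a convex combination $u_3$ of $u_2$ and $\max(u_2,w)$ has $Y(u_3)=Y(w)$. Otherwise the same holds with $\min(u_2,w)$. In both cases $u_3$ has the required end values and $u_3-u_2$ does not change sign. Therefore
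\[
\int|\varphi(u_3)-\varphi(u_2)|\,dx=|Y(u_0)-Y(u_2)|\le E .
\]
Because $t\mapsto\sqrt{1+t^2}$ is $1$-Lipschitz, the path with profile $u_3$ has length at most $\ell+2E$.
\end{proof}

We can now construct the division. For $\omega\in\mathcal D$ and distinct targets $p,q,r$, define the following sets of angles at $p$.
\begin{center}\small
\begin{tabular}{ll}
\hline
Set & Headings at $p$ of the $\omega$-paths\\ \hline
$A_\omega(p,q)$ & from $p$ to $q$\\
$A_\omega(p,q,r)$ & from $p$ through $q$ to $r$\\
$B_\omega(p,q)$ & from $q$ to $p$\\
$B_\omega(p,q,r)$ & from $r$ through $q$ to $p$\\ \hline
\end{tabular}
\end{center}
Each set is an interval or is empty. This follows from Lemma \ref{lem:interval} with $J=\Theta_\omega$ and then $J=A_\omega(q,r)$, and from the same argument for reversed paths. The \emph{critical angles} of $p$ are the end points of all these intervals, together with $\lceil2\pi/\eta\rceil$ equally spaced angles. There are $O(n^2/\varepsilon+1/\varepsilon^3)$ of them. A \emph{core} of $p$ is either a critical angle or the interval between two consecutive critical angles.

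Choose $\tau>0$, and then $\tau'\in(0,\tau)$, so small that the following conditions hold for all distinct targets $p,q,r$ and all $\omega\in\mathcal D$. The distance to an empty set is infinite.
\begin{enumerate}[(C1)]
\item Distinct critical angles of $p$ are more than $2\tau$ apart.
\item $d_{pq}(K_1,K_2)\le(1+\zeta)\,d_{pq}(K_1^\tau,K_2^\tau)$ for all cores $K_1$ of $p$ and $K_2$ of $q$.
\item An $\omega$-path from $p$ to $q$ that arrives within $\tau'$ of $A_\omega(q,r)$ departs at distance less than $\tau$ from $A_\omega(p,q,r)$. An $\omega$-path from $q$ to $p$ that departs within $\tau'$ of $B_\omega(q,r)$ arrives at distance less than $\tau$ from $B_\omega(p,q,r)$.
\end{enumerate}
Such numbers exist. By Fact \ref{fact:compact}, $d_{pq}(K_1^\tau,K_2^\tau)$ tends to $d_{pq}(K_1,K_2)>0$ as $\tau\to0$, which gives (C2). Suppose that the first part of (C3) failed for some $p,q,r,\omega$ along a sequence $\tau'\to0$. The offending paths have length at most $|p-q|/\sin\zeta$. A limit of them is an $\omega$-path that arrives in $A_\omega(q,r)$ and does not depart in $A_\omega(p,q,r)$, which is impossible. The second part is symmetric.

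The cuts at $p$ are the angles $\sigma\pm\tau$ and $\sigma\pm\tau'$, for all critical angles $\sigma$ of $p$. Their number is $O(n^2/\varepsilon+1/\varepsilon^3)$. To each interval $I$ of this division we attach a core $K(I)$. If $I\subseteq[\sigma-\tau,\sigma+\tau]$, then $K(I)=\{\sigma\}$. Otherwise $I=[\sigma+\tau,\sigma'-\tau]$ for consecutive critical angles $\sigma,\sigma'$, and $K(I)=[\sigma,\sigma']$. In both cases $I\subseteq K(I)^\tau$, and $I\cup K(I)$ lies in an interval of width at most $\eta$.

\begin{lemma}\label{lem:skip}
Let $a,b,c$ be consecutive targets of a relaxed tour for this division, with intervals $I_a,I_b,I_c$, and let the two legs between them have total length $\ell$. Then
\[
d_{ac}(\alpha,\gamma)\le(1+18\zeta)\ell
\]
for every $\alpha\in K(I_a)$ and every $\gamma\in K(I_c)$.
\end{lemma}

\begin{proof}
The three angle differences in Lemma \ref{lem:repair} are at most $\eta$. By part (i) of that lemma, we may assume that both legs are $\omega$-paths for some $\omega\in\mathcal D$.

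The second leg shows that $I_b$ meets $A_\omega(b,c)$. The end points of $A_\omega(b,c)^{\tau'}$ are cuts, so $I_b\subseteq A_\omega(b,c)^{\tau'}$. The first leg arrives in $I_b$. By (C3), its departure angle, which lies in $I_a$, is at distance less than $\tau$ from $A=A_\omega(a,b,c)$.

The end points of $A$ are critical angles. If $K(I_a)=\{\sigma\}$, then $\sigma$ is within $2\tau$ of $A$, and (C1) gives $\sigma\in A$. If $K(I_a)=[\sigma,\sigma']$, then $A$ meets $(\sigma,\sigma')$ and has no end point there, so it contains $[\sigma,\sigma']$. In both cases $\alpha\in A_\omega(a,b,c)$. The reversed argument gives $\gamma\in B_\omega(c,b,a)$.

There are thus two $\omega$-paths from $a$ through $b$ to $c$, one departing with heading $\alpha$ and one arriving with heading $\gamma$. By Lemma \ref{lem:splice}, part (ii) of Lemma \ref{lem:repair} applies.
\end{proof}

Now take any relaxed tour, with order $p_0,\dots,p_{n-1}$ and intervals $I_0,\dots,I_{n-1}$. Every visit to $p_j$ will use a heading in $K(I_j)$, and successive visits will be joined by shortest paths.

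If $n$ is odd, choose these headings arbitrarily and follow the cycle
\[
p_0,p_2,\dots,p_{n-1},p_1,p_3,\dots,p_{n-2},p_0 .
\]
Each step is bounded by Lemma \ref{lem:skip}.

If $n$ is even, follow the cycle
\[
p_0,p_1,p_3,\dots,p_{n-1},p_0,p_2,\dots,p_{n-2},p_0 ,
\]
which visits $p_0$ twice. The steps $p_0\to p_1$ and $p_{n-1}\to p_0$ involve four different visits. We may therefore take for them optimal solutions of the Dubins interval problem between the cores. By (C2), each is at most $1+\zeta$ times as long as the corresponding leg. Choose the other headings arbitrarily in their cores. Lemma \ref{lem:skip} bounds all the other steps.

In both cases each leg is charged exactly twice. The tour is therefore at most $2(1+18\zeta)=2+\varepsilon$ times as long as the relaxed tour, which proves Case 1.

\subsection{Case 2}

We build a small block of targets that a relaxed tour can cover in two passes, although two graph paths cannot cover it. A closed curve crosses a strip an even number of times, so a long row of such blocks will force four passes.

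Let $m=\lfloor\log_2k\rfloor+1$, so that $2^m>k$, and let $N=2m+2$. Fix $h>0$ with $2Nh\le1/100$. Put $\Phi(t)=1-\sqrt{1-t^2}$, so that $\Phi'=\varphi$, and put $\kappa=\varphi(h)$. The block has columns $j=0,\dots,N$, with the following data, where $1\le i\le m$.
\begin{center}\small
\begin{tabular}{llll}
\hline
Column $j$ & Position $x_j$ & Height $H_j$ & Weight $w_j$\\ \hline
$0$ & $h$ & $0$ & $1$\\
$i$ & $2jh$ & $\Phi(h)$ & $2^{i-1}$\\
$m+1$ & $2jh$ & $\Phi(h)$ & $1$\\
$m+1+i$ & $2jh$ & $\Phi(h)$ & $2^{i-1}$\\
$N$ & $(2N-1)h$ & $0$ & $2$\\ \hline
\end{tabular}
\end{center}
For a small $\delta>0$, column $j$ contains the two targets
\[
\bigl(x_j,\ (-1)^j(H_j+\kappa\delta z_j)\bigr),\qquad z_j=\pm w_j .
\]
A \emph{selection} $z=(z_0,\dots,z_N)$ picks one target from each column, and $-z$ picks the others.

\begin{lemma}\label{lem:block}
For all sufficiently small $\delta$, the following hold.
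\begin{enumerate}[(i)]
\item No two graph paths together visit all targets of the block.
\item For every division with at most $k$ intervals per target, there is a selection $z$ with two properties. A graph path visits $-z$. A curve made of two graph paths visits $z$ from left to right, and its only corner is at a target, with both headings there in one interval of that target. All these paths lie over $[x_0,x_N]$ and have $|u|\le2h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a profile $u$, put $v_j=(-1)^{j+1}u(x_j)$. On $[x_j,x_{j+1}]$, put $\tilde u=(-1)^{j+1}u$, which has end values $v_j$ and $-v_{j+1}$. The profile joins the selected targets of columns $j$ and $j+1$ exactly when, over this range,
\begin{equation}\label{eq:need}
Y(\tilde u)=H_j+H_{j+1}+\kappa\delta(z_j+z_{j+1}).
\end{equation}
Given numbers $t_j$ and $t_{j+1}$ that do not depend on $\delta$, with the convention $t_0=t_N=0$, let
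\[
U(x)=\min\{\delta t_j+x-x_j,\ -\delta t_{j+1}+x_{j+1}-x\}.
\]
The first term is omitted if $j=0$, and the second if $j=N-1$. For $0<j<N-1$ and small $\delta$,
\[
Y(U)=2\Phi\bigl(h+\tfrac{\delta}{2}(t_j-t_{j+1})\bigr)-\Phi(\delta t_j)-\Phi(\delta t_{j+1}).
\]
For $j=0$ the rise is $\Phi(h-\delta t_1)-\Phi(\delta t_1)$, and for $j=N-1$ it is $\Phi(h+\delta t_{N-1})-\Phi(\delta t_{N-1})$. In all cases,
\begin{equation}\label{eq:have}
Y(U)=H_j+H_{j+1}+\kappa\delta(t_j-t_{j+1})+O(\delta^2).
\end{equation}
Comparing \eqref{eq:need} with \eqref{eq:have} gives two statements for small $\delta$. In both, a condition on $v_0$ or $v_N$ is to be omitted.
\begin{enumerate}[(a)]
\item If $t_j-t_{j+1}<z_j+z_{j+1}$, then no graph path between the two targets has $v_j\le\delta t_j$ and $v_{j+1}\ge\delta t_{j+1}$. Indeed, such a path would have $\tilde u\le U$.
\item If $t_j-t_{j+1}>z_j+z_{j+1}$, then some graph path between them has $v_j=\delta t_j$, $v_{j+1}=\delta t_{j+1}$ and $|u|\le2h$. Indeed, the affine function with the prescribed end values (a constant if $j=0$ or $j=N-1$) has rise $O(\delta)$. A convex combination of it and $U$ satisfies \eqref{eq:need}.
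\end{enumerate}
We use only finitely many values of the $t_j$, all determined by the selections. One choice of $\delta$ therefore serves for all divisions.

Let $Z(z)=\sum_{j=0}^{N-1}(z_j+z_{j+1})$. This integer is odd, because $z_0+z_N$ is odd. Define $t$ by $t_0=0$ and
\[
t_j-t_{j+1}=z_j+z_{j+1}-Z(z)/N ,
\]
so that $t_N=0$. If $Z(z)<0$, then (b) gives a graph path through $z$. If $Z(z)>0$ and a graph path visits $z$, then (a) gives $v_j<\delta t_j$ successively for $j=1,\dots,N-1$, and (a) with $j=N-1$ is then contradicted. Hence a graph path visits $z$ exactly when $Z(z)<0$. Two graph paths covering the block would visit selections $z$ and $-z$. Since $Z(-z)=-Z(z)$, this proves (i).

For (ii), take signs $s_1,\dots,s_m\in\{-1,1\}$ and select
\[
z_0=z_{m+1}=1,\quad z_N=-2,\quad z_i=-z_{m+1+i}=s_i2^{i-1}.
\]
Then $Z(z)=1$, so a graph path with $|u|\le 2h$ visits $-z$. All $2^m$ of these selections use the same target $p^*$ in column $m+1$. Put
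\[
P=\sum_{j=0}^{m}(z_j+z_{j+1})=2+\sum_{i=1}^m s_i2^{i}.
\]
Apply (b) with $t_j-t_{j+1}=z_j+z_{j+1}+1/(m+1)$, once forward from $t_0=0$ and once backward from $t_N=0$. We obtain a graph path through the left half of $z$ that reaches $p^*$ with $v_{m+1}=\delta(-P-1)$. We also obtain one through the right half that leaves $p^*$ with $v_{m+1}=\delta(-P+2)$.

Different choices of signs give values of $P$ at least $4$ apart. The $2^m$ ranges $[-P-1,-P+2]$ are therefore disjoint, and so are the corresponding ranges of headings at $p^*$. As $p^*$ has fewer than $2^m$ cuts, one of these ranges contains no cut and lies in a single interval.
\end{proof}

A block has $4m+6$ targets. Let $g=\lfloor n/(4m+6)\rfloor$ and $D=g/50$. We may assume that $g\ge1$, since Case 2 is trivial otherwise. Cut the plane into closed vertical strips of width $1/50$, and center one block horizontally in each of the $g$ strips between $x=0$ and $x=D$. Put the remaining targets on the $x$-axis with $D<x<D+1$.

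\begin{lemma}\label{lem:row}
If $h$ and then $\delta$ are small enough, this instance has $\OPT\ge4D$, while $\LB\le2D+20$ for every division with at most $k$ intervals per target.
\end{lemma}

\begin{proof}
The curves of Lemma \ref{lem:block}(ii) have heights and slopes $O(h)$ at their ends, which are at least $1/200$ from the sides of the strip. Extend them by graphs of cubic polynomials so that they meet the sides on the $x$-axis with slope $0$. These cubics have first and second derivatives $O(h)$, with absolute constants, so they are paths when $h$ is small.

Joining the strips gives two curves from $(0,0)$ to $(D,0)$, each of length at most $D+1$ for small $h$. Follow the curve with the corners to the right and continue straight to $(D+1,0)$. Use Fact \ref{fact:kim} to return to $(D,0)$ with heading $\pi$, follow the other curve to the left, and use Fact \ref{fact:kim} to turn around at $(0,0)$. This is a relaxed tour of length at most $2D+4+14\pi/3<2D+20$.

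Now consider any tour. Call one of the $g$ strips \emph{bad} if the tour has a vertical heading somewhere in it. In a strip that is not bad, the tour consists of graphs that cross the whole strip. Their number is even because the tour is closed, and it exceeds two by Lemma \ref{lem:block}(i). The tour thus has length at least $4/50$ in the interior of such a strip.

At arc length $s$ from a point with vertical heading, the $x$-coordinate has changed by at most $s^2/2$. The part of the tour with $|s|<1/5$ has length $2/5$, since a tour is at least $\pi$ long. This part lies in the interior of the union of the bad strip and its two neighbors.

Choose a maximal family of bad strips whose indices differ pairwise by at least $3$. The corresponding unions have disjoint interiors. Each contains length at least $2/5=5\cdot4/50$, which pays for the at most five strips whose indices are within $2$ of the chosen one. All other strips lie outside these unions and, by maximality, are not bad. The total length is therefore at least $4g/50=4D$.
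\end{proof}

Since $D+10\ge(g+1)/50\ge n/(50(4m+6))$, Lemma \ref{lem:row} gives
\[
G(n,k)\ge2-\frac{20}{D+10}\ge2-\frac{1000(4m+6)}{n},
\]
which proves Case 2.

\subsection{Case 3}

\begin{lemma}\label{lem:cluster}
Take $n\ge3$ points with no three on a line, and scale them by $\lambda>0$. If $\lambda$ is small enough, then $\OPT\ge n/2$.
\end{lemma}

\begin{proof}
After a rotation, a path of length at most $1$ has $|\theta|\le1/2$, so it is a graph with $|y''|\le\cos^{-3}(1/2)<2$. If it visits three of the points, the mean value theorem shows that the two successive chords differ in direction by $O(\lambda)$. These angles are positive and independent of $\lambda$, so this is impossible for small $\lambda$. Any two consecutive legs of a tour then have total length greater than $1$.
\end{proof}

Let $t=\lfloor(n/k)^{1/3}\rfloor$. We may assume that $t\ge2$, as $G(n,k)\ge1$. Take any $n$ points of the grid $\{1,\dots,t\}\times\{1,\dots,\lceil n/t\rceil\}$, and let $M=\lceil n/t^2\rceil$. For each $i\in\{1,\dots,M\}$, these points lie on at most $\lceil n/t\rceil+Mt\le4n/t$ lines of slope $i$. Choose disjoint open arcs of headings $W_i$ around the angles $\arctan i$. Perturb the points so that no three are collinear, but so slightly that every left-to-right chord that had slope $i$ keeps its direction in $W_i$. Then scale by a small $\lambda$.

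A division with at most $k$ intervals per target has at most $nk$ cuts in all. For some $i$, therefore, at most $nk/M\le kt^2\le n/t$ targets have a cut in $W_i$. List the targets of each line of slope $i$ from left to right, and break the list after each target with a cut in $W_i$. This gives at most $5n/t$ polygonal chains, some of which may be single points. At an inner vertex of a chain, both headings lie in one interval.

Join the chains cyclically by the paths of Fact \ref{fact:kim}, matching the headings at their ends. We obtain a relaxed tour of length at most $(5n/t)(7\pi/3)+O(\lambda)$, where the last term does not depend on the division. For small $\lambda$, we have $\LB\le40n/t$, and Lemma \ref{lem:cluster} gives $\OPT/\LB\ge t/80$. This proves Case 3. The limit stated in Theorem \ref{thm:main} follows from Cases 1 and 2. \qed

To justify the remark after the theorem, suppose that the cuts are fixed in advance, and take an open arc $W$ that contains none of them. Place the targets, with no three collinear, on a single polygonal chain whose edges have directions in $W$. After scaling by a small $\lambda$, we have $\LB\le8$ and $\OPT\ge n/2$.

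\section{The Bound for a Typical Radius}\label{sec:typical}

The instances of Case 2 are tuned very finely to the turning radius. The following theorem shows that such tuning is necessary. We write $\OPT(\rho)$ and $\LB(\rho)$ for fixed targets and a fixed division.

\begin{theorem}\label{thm:typical}
Fix any $n\ge3$ targets, a radius $\rho_0>0$, and $\varepsilon,\nu\in(0,1]$. For each of the following divisions, $\OPT(\rho)\le(1+\varepsilon)\LB(\rho)$ for all $\rho\in[\rho_0,2\rho_0]$ outside a set of measure at most $\nu\rho_0$.
\begin{enumerate}[{Case} 1:]
\item A suitable division, independent of $\rho$, with $O(n\log n/(\varepsilon\nu))$ intervals per target.
\item A division into a suitable number $O(\log(2/\Delta)/(\Delta\varepsilon\nu))$ of equal intervals, provided that the targets are at least $\Delta\rho_0$ apart, where $0<\Delta\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
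Scale so that $\rho_0=1$. Let $Q=10n$ in Case 1 and $Q=30/\Delta$ in Case 2, and put $\mu=\varepsilon\nu/(44\ln Q)\le\varepsilon/100$. We first choose the division so that, for $\rho\in[1,2]$, a leg of length $\ell$ always departs in an interval of width at most $\mu\min(1,\ell)$.

In Case 2, equal intervals of width at most $\mu\Delta$ suffice. In Case 1, give each target $p$ equally spaced cuts at most $\mu$ apart. For each other target $q$ with $|p-q|\le1$, add cuts at most $\mu|p-q|$ apart across the angles within $3|p-q|$ of the direction of $q-p$. This makes $O(n/\mu)$ cuts. On a leg from $p$ to $q$ of length $\ell<1$, the headings vary by at most $\ell$, and $|p-q|\ge\ell\cos(1/2)>\ell/2$. The departure angle is thus within $2|p-q|$ of the direction of $q-p$, and its interval has width at most $\mu|p-q|\le\mu\ell$.

Take an optimal relaxed tour for a radius $\rho\in[1,2]$. Consider a leg of length $\ell$, parametrized by arc length $s$, and put $\lambda=\min(1,\ell)$. Let $V$ be the final unit tangent of the previous leg minus the initial unit tangent of this leg, so that $|V|\le\mu\lambda$. Add $s(1-s/\lambda)^2V$ to the leg for $0\le s\le\lambda$. This removes the corner and preserves both end points and the final tangent. It changes the velocity by at most $\mu$ and the acceleration by at most $4\mu$. The new curvature is at most
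\[
\frac{1/\rho+4\mu}{(1-\mu)^2}\le\frac{e^{11\mu}}{\rho}.
\]
Doing this for all legs gives
\begin{equation}\label{eq:slack}
\OPT(\rho e^{-11\mu})\le e^{\mu}\,\LB(\rho).
\end{equation}

By Fact \ref{fact:kim}, $\OPT(2)\le\OPT(1/2)+14\pi n/3$. Also $\OPT(1/2)\ge\pi/2$, and in Case 2, $\OPT(1/2)\ge n\Delta$. Hence $\OPT(2)\le Q\,\OPT(1/2)$ in both cases. The function $f(t)=\ln\OPT(e^t)$ is nondecreasing, so
\[
\int_0^{\ln2}\bigl(f(t)-f(t-11\mu)\bigr)\,dt\le11\mu\ln Q=\frac{\varepsilon\nu}{4}.
\]
The integrand is nonnegative, so it exceeds $\varepsilon/2$ only on a set of measure at most $\nu/2$. The corresponding radii $\rho=e^t$ have measure at most $\nu$. For every other $\rho\in[1,2]$, inequality \eqref{eq:slack} gives $\OPT(\rho)\le e^{\varepsilon/2+\mu}\LB(\rho)\le(1+\varepsilon)\LB(\rho)$.
\end{proof}

\end{document}
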